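# Learning a Halfspace with a Shallow ReLU Network Can Require Width $\gamma^{-8}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on the logistic loss trains a shallow ReLU network to nearly optimal risk once the width exceeds $\gamma^{-8}$, up to logarithms, where $\gamma$ is the margin. This requirement is stated even for linearly separable data, which two neurons can represent. We prove that it is necessary for such data. For sample sizes $n$ from polynomial to exponential in $1/\gamma$, the worst-case width needed to fit a sample of linear margin $\gamma$ is $\Theta(\gamma^{-8}\log^2 n)$. Below this width there is a distribution on which, with high probability, every iterate misclassifies the same training example, however small the step size. The proof builds a chain reaction in which repairing one rare example causes larger errors on rarer ones. The choice of loss matters: gradient flow on the exponential loss needs only width $O(\gamma^{-2}\log^2 n)$.

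**Keywords:** Learning theory, Shallow neural networks, Gradient descent, Linear separability, Lower bounds

## 1 Introduction

For classification, neural tangent kernel (NTK) analyses need a width that is only polylogarithmic in the sample size. The dependence on the margin is much heavier. Ji and Telgarsky (2020) require $\widetilde\Omega(\gamma^{-8})$ ReLU neurons, and Lei et al. (2026) obtain the nearly optimal risk $\widetilde O(1/(n\gamma^2))$ under the same requirement.

The first application in Lei et al. (2026), their Example 1, is to linearly separable data. Here the exponent 8 looks like a by-product of a general theorem. Two neurons represent the target, and a leaky ReLU network learns it at any width (Brutzkus et al., 2018). Moreover, the tangent features keep a margin of order $\gamma$ however the activation pattern changes, provided that a constant fraction of the neurons stays active on each example. This suggests the following question.

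*How wide must a ReLU network be for gradient descent to learn a halfspace with margin $\gamma$?*

We answer it for the model and algorithm of Lei et al. (2026). Our contributions are the following.

1. For every large width $m$, we construct a distribution with linear margin at least of order $m^{-1/8}$ on which gradient descent never fits the sample. The construction works for arbitrarily small step sizes.
2. We determine the worst-case width up to a constant factor: it is $\gamma^{-8}\log^2n$. In particular, the exponent 8 in Example 1 of Lei et al. (2026) cannot be lowered.
3. We show that gradient flow on the exponential loss succeeds at width $O(\gamma^{-2}\log^2n)$. Two losses with the same tail on correctly classified examples thus have very different width requirements.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

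## 2 Related Work

### 2.1 Sufficient Width

Ji and Telgarsky (2020) proved that polylogarithmic width suffices under an NTK margin, with dependence $\gamma^{-8}$. Chen et al. (2021) treated deep networks, and Lei et al. (2026) improved the risk bound to $\widetilde O(1/(n\gamma^2))$. For smooth activations, width $\widetilde O(\gamma^{-4})$ suffices (Taheri and Thrampoulidis, 2024).

Width $\widetilde O(\gamma^{-2})$ has been obtained for ReLU networks under other training schemes. Munteanu et al. (2022) use a different scaling, under which the activation pattern stays fixed. Telgarsky (2022) trains both layers from a different initialization. Our result shows that some change of scheme is unavoidable.

### 2.2 Necessary Width

Ji and Telgarsky (2020) showed that width $\Omega(\gamma^{-1/2})$ can be needed for the initial tangent features to separate the data. Munteanu et al. (2022) showed that width $\Omega(\gamma^{-1})$ can be needed to represent the labels. Both bounds concern the NTK margin, and neither obstruction yields a polynomial bound for halfspaces.

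The closest result for linearly separable data is due to Brutzkus et al. (2018). On $d$ orthonormal inputs, SGD with the hinge loss fails below width of order $\log d\asymp\log(1/\gamma)$, because some input activates no neuron of the correct sign at initialization. Our failure state is of the same kind. At our widths, however, about half of the neurons start active on every input, so training itself must switch them off. Holzmüller and Steinwart (2022) prove a failure of gradient descent in a different setting, least-squares regression with zero initial biases.

## 3 Shallow ReLU Networks on Separable Data

Let $\rho$ be a distribution of examples $\mathbf z=(\mathbf x,y)$ with $\|\mathbf x\|_2=1$ and $y\in\{\pm1\}$. Let $S$ be an i.i.d. sample of size $n$. For even $m$ and $\sigma(a)=\max\{a,0\}$, the network is
$$\Phi(\mathbf W;\mathbf x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(\mathbf w_j^\top\mathbf x).$$
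We use the symmetric initialization $\mathbf w_{1,j}=\mathbf g_j$. For $j\le m/2$, the vectors $\mathbf g_j\sim N(0,I)$ are independent and $a_j=1$. The *twin* of neuron $j$ has $\mathbf g_{j+m/2}=\mathbf g_j$ and $a_{j+m/2}=-1$. Hence $\Phi(\mathbf W_1;\cdot)=0$.

Let $\ell(a)=\log(1+e^{-a})$ and $\theta(a)=-\ell'(a)=1/(1+e^a)$. The risks $F_S(\mathbf W)$ and $F(\mathbf W)$ are the means of $\ell(y\Phi(\mathbf W;\mathbf x))$ over $S$ and over $\rho$.

**Definition 1 (Gradient descent)** *The signs $a_j$ are fixed, and for a step size $\eta>0$,*
$$\mathbf w_{t+1,j}=\mathbf w_{t,j}+\frac{\eta a_j}{n\sqrt m}\sum_{(\mathbf x,y)\in S}\theta\big(y\Phi(\mathbf W_t;\mathbf x)\big)\,\mathbb I_{[\mathbf w_{t,j}^\top\mathbf x\ge0]}\,y\mathbf x .$$

Neuron $j$ is *active* on $\mathbf x$ if $\mathbf w_j^\top\mathbf x\ge0$. An example is *correctly classified* if $y\Phi(\mathbf W;\mathbf x)>0$, and $\mathbf W$ *fits* $S$ if this holds throughout $S$.

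**Assumption 1 (Linear margin)** *There is a unit vector $\mathbf v^*$ with $y\,\mathbf x^\top\mathbf v^*\ge\gamma$ almost surely.*

## 4 Main Results

### 4.1 Lower Bound

Our main theorem is proved in Sections 5.1–5.3. The parameter $\Lambda$ plays the role of $\log n$.

**Theorem 2 (Failure on a halfspace)** *There are absolute constants $C_0,m_0$ with the following property. Let $m\ge m_0$ be even and $C_0\log m\le\Lambda\le m^{1/10}$. There is a distribution $\rho$, with dimension and support size $O(m^{1/8})$, that satisfies Assumption 1 with*
$$\gamma=\frac1{12000}\Big(\frac{\Lambda^2}{m}\Big)^{1/8}$$
*and has an example $\mathbf z_*$ of probability $e^{-4\Lambda}$ for which the following holds. For every $n\ge e^{5\Lambda}$ and $\eta\in(0,4]$, with probability at least $1-1/m$, the sample contains $\mathbf z_*$ and every iterate $\mathbf W_t$, $t\ge1$, misclassifies it.*

**Remark 3 (Idea)** We describe the mechanism informally. Take orthonormal vectors $\mathbf e,\mathbf u$. The examples $(\mathbf e+h\mathbf u,+1)$ and $(-\mathbf e+h\mathbf u,-1)$ act on most neurons as one linear constraint. The exception is the wedge $|\mathbf w^\top\mathbf e|<h|\mathbf w^\top\mathbf u|$, which contains a fraction of order $h$ of the neurons. Pushing these neurons across the wedge improves the output by about $\sqrt m h^2$.

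Suppose that other examples block motion along $\mathbf e$. The wedge direction has squared gradient norm about $h$, against $\gamma^2$ for the true separator. Gradient descent therefore empties the wedge when $\gamma^2\ll h$ and $\sqrt mh^2\lesssim\log n$. Such an $h$ exists when $m\ll\gamma^{-8}\log^2n$.

A rare pair with the opposite offset is then misclassified by about $\sqrt mh^2$. It could not resist earlier because $\theta\le1$, and now few neurons remain in its wedge. It is repaired by moving all neurons along $\mathbf e$. We arrange that this repair empties two further wedges, each four times wider. After logarithmically many rounds, the accumulated motion switches off every positive neuron on $\mathbf z_*$.

### 4.2 The Minimal Width

The matching upper bound is essentially due to Ji and Telgarsky (2020). Section 5.4 adapts their argument to the symmetric initialization.

**Proposition 4** *Let Assumption 1 hold, $\delta\in(0,1)$ and $\eta\le16/5$. If $m\ge C\gamma^{-8}\log^2(2n/\delta)$ for a suitable absolute constant $C$, then with probability at least $1-\delta$ some iterate fits $S$.*

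**Corollary 5 (Minimal width)** *There are absolute constants $c,C>0$ such that the following holds for $\gamma\le c$, $\gamma^{-C}\le n\le e^{1/\gamma}$ and $\eta\le16/5$.*

*(a) If $m\ge C\gamma^{-8}\log^2n$, then for every distribution with linear margin $\gamma$, some iterate fits $S$ with probability at least $1-1/n$.*

*(b) If $C\le m\le c\gamma^{-8}\log^2n$, then for some distribution with linear margin $\gamma$, with probability at least $1-1/m$, no iterate fits $S$ and $\inf_tF(\mathbf W_t)\ge n^{-1/4}\log2$.*

**Remark 6 (Comparison)** Part (b) rules out the rate $\widetilde O(1/(n\gamma^2))$ below the threshold, for every stopping time. It also applies to NTK-separable data. Indeed, if a quarter of the neurons is initially active on each input, then $(a_j\mathbf v^*/\sqrt m)_j$ separates the tangent features with margin $\gamma/4$. This is Assumption 4 of Lei et al. (2026) with the smallest possible $(2,\infty)$-norm, $1/\sqrt m$. The width in their Theorem 18 is therefore optimal up to logarithms as well. Table 1 summarizes the comparison.

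| Work | Activation | Loss | Sufficient width | Necessary width |
|---|---|---|---|---|
| Brutzkus et al. (2018), SGD | leaky ReLU | hinge | $2$ | |
| Brutzkus et al. (2018), SGD | ReLU | hinge | | $\Omega(\log(1/\gamma))$ |
| Taheri and Thrampoulidis (2024) | smooth | logistic | $\widetilde O(\gamma^{-4})$ | |
| Ji and Telgarsky (2020); Lei et al. (2026) | ReLU | logistic | $\widetilde O(\gamma^{-8})$ | |
| Corollary 5 | ReLU | logistic | $O(\gamma^{-8}\log^2n)$ | $\Omega(\gamma^{-8}\log^2n)$ |
| Proposition 7, gradient flow | ReLU | exponential | $O(\gamma^{-2}\log^2n)$ | |

*Table 1: Width for data with linear margin $\gamma$ when only the hidden layer is trained.*

### 4.3 The Role of the Loss

Under the exponential loss, a badly misclassified example has a large gradient even when it is rare. This prevents the chain reaction.

**Proposition 7** *Let Assumption 1 hold and $\delta\in(0,1)$, and replace $\ell$ by $a\mapsto e^{-a}$. Suppose $m\ge C\gamma^{-2}\log^2(2n/\delta)$ for a suitable absolute constant $C$. With probability at least $1-\delta$, every Clarke subgradient flow of $F_S$ started at $\mathbf W_1$ fits $S$ at some finite time.*

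Theorem 2 is uniform as $\eta\to0$, so the gap between the two losses does not come from a large step size.

## 5 Proofs

In Sections 5.1–5.3 we write
$$\kappa=10^{-3},\qquad\varepsilon=m^{-1/2},\qquad L=\log m,\qquad \operatorname{av}_j=\frac1m\sum_{j=1}^m .$$
An absolute constant $Q\ge2$ is fixed in Lemma 13. We then take $C_0=\max\{10,\log Q\}$, and finally $m_0$ large. Constants in $O(\cdot)$ are absolute and do not depend on $Q$ or $C_0$. The notation $o(\cdot)$ refers to $m\to\infty$.

### 5.1 The Distribution

Let $h_k=4^k\sqrt{\Lambda\varepsilon}$, and let $r$ be the largest integer with $h_r\le m^{-1/50}$. Put $R_k=Q^ke^{2\Lambda}$. Then
$$m^{-1/4}\le h_0\le m^{-1/5},\qquad h_0^2\ge10\varepsilon,\qquad 2^r=\sqrt{h_r/h_0}\le m^{1/8},\qquad R_r\le e^{3\Lambda}.$$

Consider the binary tree of depth $r$. A node $v$ has depth $|v|$ and, unless it is a leaf, children $v0$ and $v1$. Write $h_v=h_{|v|}$. Take orthonormal vectors $\mathbf e_*$ and $\mathbf e_v,\mathbf u_v,\mathbf q_v$ for all nodes $v$.

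We specify inputs as vectors with norm in $[1,2]$; the actual inputs are their normalizations. The *pair* $[\mathbf d,\mathbf o]$ consists of the examples $(\mathbf d+\mathbf o,+1)$ and $(-\mathbf d+\mathbf o,-1)$. The support of $\rho$ is as follows.

- The root has the *driver* $[\mathbf e_v,\mathbf 0]$.
- Every other node has the *driver* $[\mathbf e_v,h_v\mathbf u_v]$ and the *latch* $[\mathbf e_v,-h_v\mathbf u_v/2]$.
- Every node with $|v|<r$ has the *lever* $[\mathbf d_{\hat v},\mathbf 0]$, where
$$\mathbf d_{\hat v}=-\mathbf e_v-\kappa(\mathbf e_{v0}+\mathbf e_{v1})+\kappa\sqrt{h_v}\,\mathbf q_v .$$
- The *target* is $\mathbf z_*=(\mathbf x_*,+1)$, where $\mathbf x_*=\mathbf e_*-2^{-(r-1)/2}\sum_{|v|=r-1}\mathbf q_v$.

The target has probability $e^{-4\Lambda}$. Each latch example of depth $k$ has probability $h_k/(400\varepsilon R_{k-1})$, which lies between $e^{-4\Lambda}$ and $\sqrt m e^{-2\Lambda}$. The driver and lever examples share the remaining mass equally, so each has probability at least $1/m$.

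**Lemma 8** *The distribution has linear margin at least $\kappa\sqrt{h_0}/12$, which is the value in Theorem 2.*

**Proof** Let
$$\mathbf v=\sum_v\mathbf e_v+\sum_{|v|<r}\frac{3}{\kappa\sqrt{h_v}}\mathbf q_v+\frac4{\kappa\sqrt{h_0}}\mathbf e_* .$$
Then $y\mathbf x^\top\mathbf v\ge1$ for every unnormalized example. Since $\sum_k2^k/h_k\le2/h_0$, we have $\|\mathbf v\|_2^2\le2^{r+1}+34/(\kappa^2h_0)\le36/(\kappa^2h_0)$. Normalizing the inputs loses at most a factor 2. ■

We group the examples other than the target into *families*. Family $v$ contains the driver and the latch of node $v$, and has direction $\mathbf d_v=\mathbf e_v$. Family $\hat v$ is the lever of $v$, with direction $\mathbf d_{\hat v}$ and scale $h_{\hat v}=h_v$. Distinct families $i,i'$ are *neighbors* if $\mathbf d_i^\top\mathbf d_{i'}\ne0$. Each family has at most six neighbors, whose scales are within a factor 4 of its own.

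Define
$$s_{ji}=\operatorname{sgn}(\mathbf g_j^\top\mathbf d_i),\qquad U_{jv}=\mathbf g_j^\top\mathbf u_v,\qquad\omega_{jv}=h_v|U_{jv}|+h_v^2L^2,\qquad\omega_{j\hat v}=h_v^2L^2 .$$
Neuron $j$ is *near* family $i$ if $|\mathbf g_j^\top\mathbf d_i|\le h_iL^2$. Relative to family $i$, we call it

- *exceptional* if it is near both $i$ and a neighbor of $i$;
- *inner* if it is not exceptional and $|\mathbf g_j^\top\mathbf d_i|\le\omega_{ji}$;
- *outer* otherwise.

Twins have the same type. Finally, let
$$J_v=\big\{j:\ 1/2\le|U_{jv}|\le3,\ \ |\mathbf g_j^\top\mathbf e_v|\le0.9\,h_v|U_{jv}|\big\}.$$

**Lemma 9** *With probability at least $1-1/m$, the following hold for all indices.*

1. *The empirical frequency $\hat\rho(\mathbf z)$ of each example satisfies $|\hat\rho(\mathbf z)/\rho(\mathbf z)-1|\le1/m$.*
2. *$|U_{jv}|\le L$ and $|\mathbf g_j^\top\mathbf x_*|\le L$.*
3. *$\operatorname{av}_js_{ji}$ and $\operatorname{av}_js_{ji}s_{ji'}$ are within $L\varepsilon$ of their expectations.*
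4. *The fraction of neurons that are exceptional for $i$ is at most $h_i^2L^5$.*
5. *$\operatorname{av}_j\,\omega_{ji}\mathbb I_{[|\mathbf g_j^\top\mathbf d_i|\le\omega_{ji}]}\le0.8\,h_i^2$ and $\operatorname{av}_j\,h_v|U_{jv}|\mathbb I_{[j\in J_v]}\ge0.66\,h_v^2$.*
6. *Each neuron is near at most half of the levers of depth $r-1$.*

**Proof** Item 1 follows from the Chernoff bound, since $n\rho(\mathbf z)\ge e^\Lambda\ge m^{10}$. Item 2 is a Gaussian tail bound.

By Hoeffding's inequality, an average of $m/2$ independent variables with range of length $b$ is within $bL\varepsilon/2$ of its mean, except with probability $2e^{-L^2/4}$. This gives item 3. It also gives item 4: the Gram determinant of two neighboring directions is at least $\kappa^2$, so a neuron is exceptional with probability $O(h_i^2L^4)$, and $\varepsilon\le h_i^2$.

In item 5, the first expectation is at most $(\sqrt{2/\pi}+o(1))h_i^2$, and $\sqrt{2/\pi}<0.798$. For a standard normal $U$, the second is
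$$\Big(0.9\sqrt{2/\pi}\;\mathbb E\big[U^2\mathbb I_{[1/2\le|U|\le3]}\big]-o(1)\Big)h_v^2\ge0.67\,h_v^2,$$
because this truncated moment exceeds $0.939$. After truncation at $|U_{jv}|\le L$, the deviations are $O(h_iL^2\varepsilon)=o(h_i^2)$.

For item 6, the levers of depth $r-1$ have orthogonal directions, and there are at least $m^{0.08}$ of them. A given neuron is near each of them independently, with probability $o(1)$, so Hoeffding's inequality applies again. A union bound completes the proof. ■

The rest of the proof of Theorem 2 is deterministic on this event.

### 5.2 Proofs on the Trajectory

Let $\psi_t(\mathbf x)=\varepsilon\Phi(\mathbf W_t;\mathbf x)=\operatorname{av}_ja_j\sigma(\mathbf w_{t,j}^\top\mathbf x)$. For an unnormalized example $\mathbf z=(\mathbf x,y)$, define its *weight* at step $t$ by
$$p_t(\mathbf z)=\frac{\eta\varepsilon\hat\rho(\mathbf z)}{\|\mathbf x\|_2}\,\theta\Big(\frac{y\psi_t(\mathbf x)}{\varepsilon\|\mathbf x\|_2}\Big).$$
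The update becomes
$$\mathbf w_{t+1,j}=\mathbf w_{t,j}+a_j\sum_{\mathbf z}p_t(\mathbf z)\,\mathbb I_{[\mathbf w_{t,j}^\top\mathbf x\ge0]}\,y\mathbf x .\tag{5.1}$$
In one step the weights sum to at most $4\varepsilon$, and each neuron moves by at most $4\varepsilon$.

Let $t_k$ be the largest $t$ with $\eta(t-1)\le R_k$, and let $T=t_{r-1}$. The total weight of the target before time $T$ is at most $2\varepsilon e^{-\Lambda}\le\varepsilon$.

The following quantities depend on $t$, which we usually suppress. Let $P_i^+$ and $P_i^-$ be the total weights, over the steps before $t$, of the positive and negative examples of family $i$. Set
$$P_i=\frac{P_i^++P_i^-}2,\qquad\Delta_i=\frac{P_i^+-P_i^-}2,\qquad b_i=\sum_{i'}\mathbf d_i^\top\mathbf d_{i'}P_{i'} .$$
Let $I_{ji}$ be the part of $P_i^++P_i^-$ from those steps and examples on which neuron $j$ was active, and put
$$N_{ji}=I_{ji}-P_i-s_{ji}\Delta_i .$$
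Thus $N_{ji}=0$ if, within family $i$, neuron $j$ has always been active on exactly the examples with label $s_{ji}$. By Eq. (5.1), for $t\le T$,
$$a_j(\mathbf w_{t,j}-\mathbf g_j)^\top\mathbf d_i=b_i+\sum_{i'}\mathbf d_i^\top\mathbf d_{i'}\big(s_{ji'}\Delta_{i'}+N_{ji'}\big)+O(\varepsilon).\tag{5.2}$$

Define the matrix $G_{ii'}=\mathbf d_i^\top\mathbf d_{i'}\,\mathbb E[s_{ji}s_{ji'}]$. The expectation equals $1-2\phi/\pi$, where $\phi$ is the angle between the two directions. Hence $1\le G_{ii}\le2$ and
$$|G_{v\hat v}|=1-\tfrac2\pi\arctan\big(\kappa\sqrt{2+h_v}\big)\le1-\kappa/2 .$$
Each row has at most five other nonzero entries, each of size at most $\kappa^2$. Therefore
$$G_{ii}h_i^2-\sum_{i'\ne i}|G_{ii'}|h_{i'}^2\ge(\kappa/2-80\kappa^2)h_i^2\ge\kappa h_i^2/4 .\tag{5.3}$$

The next lemma expresses the outputs through $b$ and $\Delta$, under provisional bounds.

**Lemma 10** *Let $t\le T$. Suppose that at times $1,\dots,t$, for all $i$,*
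$$P_i^\pm\le h_iL,\qquad|\Delta_i|\le h_i^2L,\qquad|b_i|\le h_i^2L .\tag{5.4}$$
*Then the following hold at these times.*

*(a) $|\mathbf w_{t,j}^\top\mathbf u_v-U_{jv}|\le2h_v^2L$.*

*(b) If $j$ is outer for $i$, then $N_{ji}=0$ and $s_{ji}\mathbf w_{t,j}^\top\mathbf d_i>\omega_{ji}-h_i^2L^2/2$.*

*(c) If $j$ is inner for $i$, then*
$$a_j(\mathbf w_{t,j}-\mathbf g_j)^\top\mathbf d_i=\|\mathbf d_i\|_2^2N_{ji}+O(h_i^2L).\tag{5.5}$$

*(d) For an absolute constant $C_1$ and every example $(\mathbf x,y)$ of family $i$,*
$$\Big|y\psi_t(\mathbf x)-\tfrac12\big(b_i+y(G\Delta)_i\big)\Big|\le C_1h_i^2 .$$

**Proof** Part (a) follows from Eq. (5.1), since only family $v$ involves $\mathbf u_v$.

Fix $i$ and $j$. Write $h=h_i$, $\omega=\omega_{ji}$, $\bar\omega=\omega-h^2L^2/2$ and $\xi_t=\mathbf w_{t,j}^\top\mathbf d_i$. By (a), whenever $|\xi_t|>\bar\omega$, the neuron is active on exactly those examples of family $i$ that have label $\operatorname{sgn}\xi_t$.

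Eqs. (5.1) and (5.4) give the crude bounds $|\xi_t-\xi_1|=O(hL)$ and $|N_{ji}|=O(hL)$. Since $\omega\le2hL$, a neuron that is not near $i$ is outer and satisfies (b).

Now let $j$ be near $i$ but not exceptional. Then $N_{ji'}=0$ for all neighbors $i'$, so Eq. (5.2) gives Eq. (5.5). Consider a run of consecutive steps that all start with $|\xi|>\bar\omega$ and with the same sign $s'$ of $\xi$. During the run, $N_{ji}$ changes by $(s'-s_{ji})$ times the change in $\Delta_i$. By Eq. (5.5), $\xi$ changes by $O(h^2L)$, which is less than $h^2L^2/4$.

If $|\xi_1|>\omega$, the first run therefore never ends, which proves (b). If $|\xi_1|\le\omega$, every run starts with $|\xi|\le\omega$, because one step changes $\xi$ by at most $8\varepsilon$. Hence $|\xi_t|\le2\omega$ throughout. Inner neurons thus satisfy $|\xi_t-\xi_1|\le3\omega$ and $|N_{ji}|\le4\omega$. Items 4 and 5 of Lemma 9 now give
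$$\operatorname{av}_j|N_{ji}|\le3.2\,h^2+O(h^3L^6)\le4h^2 .\tag{5.6}$$

For (d), write $\mathbf x=y\mathbf d_i+\mathbf o$. An outer neuron satisfies
$$ya_j\big(\sigma(\mathbf w_{t,j}^\top\mathbf x)-\sigma(\mathbf g_j^\top\mathbf x)\big)=\frac{1+ys_{ji}}2\,a_j(\mathbf w_{t,j}-\mathbf g_j)^\top\mathbf d_i+O(h^3L).$$
Both sides are $O(\omega_{ji})$ for inner neurons and $O(hL)$ for exceptional ones. Since $\psi_1=0$, averaging gives
$$y\psi_t(\mathbf x)=\operatorname{av}_j\frac{1+ys_{ji}}2\,a_j(\mathbf w_{t,j}-\mathbf g_j)^\top\mathbf d_i+O(h^2).$$
Substitute Eq. (5.2). The terms $N_{ji'}$ contribute $O(h^2)$ by Eq. (5.6). Replacing the averages of signs by their expectations costs $O(h^2L^2\varepsilon)$. This proves (d). ■

We now remove the provisional bounds by a maximum principle.

**Lemma 11** *There is an absolute constant $C_2$, independent of $Q$ and $C_0$, such that for all $t\le T$ and all $i$,*
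$$P_i^\pm\le C_2h_i,\qquad|\Delta_i|\le C_2h_i^2,\qquad|b_i|\le C_2h_i^2 .$$
*In particular, the conclusions of Lemma 10 hold up to time $T$.*

**Proof** All these quantities vanish at time 1. Assume Eq. (5.4) up to a time $t<T$. We prove the stated bounds up to time $t+1$. They imply Eq. (5.4) at time $t+1$, because $C_2\le L$ for large $m$.

*Bound on $\Delta$.* Let $A=4(2C_1+3)/\kappa$. Suppose that some $|\Delta_i|$ exceeds $Ah_i^2$, and consider the first time $t''\le t+1$ at which this happens. Say $\Delta_i>Ah_i^2$; the other sign is symmetric. Let $t'<t''$ be the last earlier time with $\Delta_i\le(A-1)h_i^2$. At times strictly between $t'$ and $t''$, Eq. (5.3) gives
$$(G\Delta)_i\ge(\kappa A/4-2)h_i^2>2C_1h_i^2 .$$
By Lemma 10(d), in each pair of family $i$ the positive example then has the larger value of $y\psi(\mathbf x)$. The two examples have equal norms and equal probabilities. So the weight of the positive one is at most $1+3/m$ times that of the negative one. From $t'$ to $t''$, the quantity $\Delta_i$ thus grows by at most $2\varepsilon+3h_iL/m<h_i^2$, a contradiction.

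*Idle steps.* Let $B=20+2C_1+4A$. Call family $i$ *idle* at a step if $b_i\ge Bh_i^2$. Since $|(G\Delta)_i|\le4Ah_i^2$, every example of an idle family has $y\psi(\mathbf x)\ge10h_i^2\ge10\Lambda\varepsilon$. The total weight of a family over its idle steps is therefore at most $\varepsilon e^{-5\Lambda}\eta(T-1)\le\varepsilon$.

*Bounds on $b$ and $P$.* Let $\pi$ denote the parent of $v$. Omitting terms that do not exist, we have
$$b_v=P_v-P_{\hat v}-\kappa P_{\hat\pi},\qquad b_{\hat v}=-b_v-\kappa b_{v0}-\kappa b_{v1}+\kappa^2h_vP_{\hat v} .\tag{5.7}$$
Only family $v$ can increase $b_v$. Considering its last non-idle step gives
$$b_v\le Bh_v^2+5\varepsilon\le(B+1)h_v^2 .$$
Consequently each of the four terms of $b_{\hat v}$ in Eq. (5.7) is at least $-(B+1)h_v^2$. At a step where $\hat v$ is not idle, each term is therefore at most $(4B+3)h_v^2$. At such a step,
$$P_{\hat v}=O(h_v)\qquad\text{and}\qquad\min\{b_v,b_{v0},b_{v1}\}\ge-O(h_v^2).$$
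Only $\hat v$ increases $P_{\hat v}$, and only $\hat v$ and $\hat\pi$ decrease $b_v$. Considering the last step at which a relevant lever was not idle gives $P_{\hat v}=O(h_v)$ and $b_v\ge-O(h_v^2)$ up to time $t+1$. Eq. (5.7) then yields $|b_{\hat v}|=O(h_v^2)$ and $P_v=O(h_v)$. Finally, $P_i^\pm\le2P_i$. ■

### 5.3 Proofs on the Chain Reaction

Let
$$\boldsymbol\beta_t=\operatorname{av}_ja_j\mathbf w_{t,j}=\operatorname{av}_ja_j(\mathbf w_{t,j}-\mathbf g_j).$$
Since $\sigma(a)-\sigma(-a)=a$, we have the exact identity
$$\psi_t(\mathbf d)-\psi_t(-\mathbf d)=\boldsymbol\beta_t^\top\mathbf d .\tag{5.8}$$
We call a pair *correct* if both of its examples are correctly classified. The next lemma shows that once a driver has accumulated enough weight, its latch can be correct only if $\boldsymbol\beta_t^\top\mathbf e_v$ is large.

**Lemma 12** *Let $v$ be a node of depth $k\ge1$.*

*(a) If the driver of $v$ is correct at a time $t\le T$, then $\boldsymbol\beta_t^\top\mathbf e_v\ge-h_v^2$.*

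*(b) Suppose that $P_v\ge7h_v$ at time $t_{k-1}$. If the latch of $v$ is correct at a time $t\in[t_{k-1},T]$, then $\boldsymbol\beta_t^\top\mathbf e_v\ge h_v^2/4$.*

**Proof** Write $h=h_v$, $U_j=U_{jv}$ and $X_{t,j}=a_j\operatorname{sgn}(U_j)\,\mathbf w_{t,j}^\top\mathbf e_v$. Let $[\xi]_c$ be the projection of $\xi$ onto $[-c,c]$. For real $\xi$ and $c$,
$$\sigma(\xi+c)-\sigma(-\xi+c)=\xi+\operatorname{sgn}(c)[\xi]_{|c|}.$$
Together with Lemma 10(a), this gives, for $|\tau|\le h$,
$$\psi_t(\mathbf e_v+\tau\mathbf u_v)-\psi_t(-\mathbf e_v+\tau\mathbf u_v)=\boldsymbol\beta_t^\top\mathbf e_v+\operatorname{sgn}(\tau)\operatorname{av}_j[X_{t,j}]_{|\tau U_j|}+o(h^2).\tag{5.9}$$
The left side is positive when the pair $[\mathbf e_v,\tau\mathbf u_v]$ is correct. In the average, outer twins cancel by Lemma 10(b), and exceptional neurons contribute $o(h^2)$. For $\tau=h$, inner neurons contribute at most $0.8h^2$ by item 5 of Lemma 9. This proves (a).

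For (b), we claim that every non-exceptional $j\in J_v$ satisfies
$$X_{t,j}>0.6\,h|U_j|\qquad\text{for all }t\in[t_{k-1},T].\tag{5.10}$$
Such a neuron is inner, so Eq. (5.5) gives
$$X_{t,j}=X_{1,j}+\operatorname{sgn}(U_j)(I_{jv}-P_v)+O(h^2L).\tag{5.11}$$

*The neuron crosses the wedge.* Split $P_v=P^{\rm dr}+P^{\rm la}$ into its driver and latch parts. Up to time $t_{k-1}$, the choice of the latch probabilities gives $P^{\rm la}\le h/200$.

When $|X_{t,j}|<0.95h|U_j|$, the neuron is active on both driver examples if $U_j>0$, and on neither if $U_j<0$. In either case the driver increases $\operatorname{sgn}(U_j)(I_{jv}-P_v)$ by exactly the increment of $P^{\rm dr}$. The latch decreases it by at most the increment of $P^{\rm la}$.

By induction, if $t\le t_{k-1}$ and $X_{\cdot,j}$ stayed below $0.8h|U_j|$ before time $t$, then
$$X_{t,j}\ge-0.9\,h|U_j|+P^{\rm dr}-h/200-o(h)>-0.95\,h|U_j| .$$
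The last step uses $|U_j|\ge1/2$. At time $t_{k-1}$ we have $P^{\rm dr}\ge6h$, while $|U_j|\le3$. So $X_{t,j}\ge0.8h|U_j|$ at some time $t\le t_{k-1}$.

*The neuron does not return.* While $X_{t,j}>0.6h|U_j|$, the sign of $\mathbf w_{t,j}^\top\mathbf e_v$ is $s'=a_j\operatorname{sgn}(U_j)$. Of the two latch examples, the neuron is active on exactly the one with label $s'$. If $U_j>0$, it is active on the driver example with label $s'$. If $U_j<0$, it is inactive on the driver example with label $-s'$.

In both cases $\operatorname{sgn}(U_j)(I_{jv}-P_v-s'\Delta_v)$ does not decrease. By Eq. (5.11) and Lemma 11, $X_{t,j}$ can therefore lose only $O(h^2L)$ after reaching $0.8h|U_j|$. This proves Eq. (5.10).

Now take $\tau=-h/2$ in Eq. (5.9). Each neuron covered by Eq. (5.10) has $[X_{t,j}]_{|\tau U_j|}=h|U_j|/2$. For any other inner neuron, this term is at least $-h|U_j|/2$. By item 5 of Lemma 9,
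$$\operatorname{av}_j[X_{t,j}]_{|\tau U_j|}\ge\tfrac12\big(0.66-(0.8-0.66)\big)h^2-o(h^2)=0.26\,h^2-o(h^2).$$
Part (b) follows. ■

The levers carry this effect from each node to its children.

**Lemma 13** *Let $Q=6400C_2+2$. Every node $v$ of depth $k\le r-1$ satisfies $P_{\hat v}\ge h_v/(10\kappa^2)$ at time $t_k$.*

**Proof** We first bound how often an example can be poorly classified before time $T$.

If a driver or lever example has $y\Phi\le\Lambda$ at its normalized input, its weight at that step is at least $\eta\varepsilon e^{-\Lambda}/(8m)$. Its total weight is at most 1 by Lemma 11. So this happens in at most $8m^{3/2}e^\Lambda/\eta\le R_0/(100\eta)$ steps.

A misclassified latch example of depth $k$ has weight at least $\eta h_k/(3200R_{k-1})$. By Lemma 11, this happens in at most $3200C_2R_{k-1}/\eta$ steps.

We now argue by induction on $k$. We claim that there is a time $t<t_k$ at which the lever of $v$ and the drivers of both children are correct, and
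$$\boldsymbol\beta_t^\top\mathbf e_v\ge h_v^2/4 .\tag{5.12}$$

For the root, the first count gives a time $t<t_0$ at which these three pairs and the root's driver all have $y\Phi>\Lambda$. Eq. (5.8) then gives $\boldsymbol\beta_t^\top\mathbf e_v>2\Lambda\varepsilon=2h_0^2$.

For $k\ge1$, let $\pi$ be the parent of $v$. By Eq. (5.7) and the induction hypothesis, at time $t_{k-1}$,
$$P_v\ge\kappa P_{\hat\pi}+b_v\ge25h_v-C_2h_v^2\ge7h_v .$$
The interval $[t_{k-1},t_k)$ contains at least $((Q-1)R_{k-1}-4)/\eta$ steps. By the two counts, it contains a step at which the three pairs and the latch of $v$ are all correct. Lemma 12(b) gives Eq. (5.12).

At this time, Lemma 12(a) gives $\boldsymbol\beta_t^\top\mathbf e_{v0},\ \boldsymbol\beta_t^\top\mathbf e_{v1}\ge-16h_v^2$. Eq. (5.1) gives $\boldsymbol\beta_t^\top\mathbf q_v\le2\kappa\sqrt{h_v}P_{\hat v}$, since the target can only decrease this coordinate. As the lever is correct, Eq. (5.8) yields
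$$0<\boldsymbol\beta_t^\top\mathbf d_{\hat v}\le-\tfrac14h_v^2+32\kappa h_v^2+2\kappa^2h_vP_{\hat v} .$$
Hence $P_{\hat v}\ge h_v/(10\kappa^2)$ at time $t$, and also at time $t_k$ by monotonicity. ■

**Proof of Theorem 2** Lemma 8 gives the margin. Item 1 of Lemma 9 shows that $\mathbf z_*\in S$. Let $I_{j*}$ be the total weight that neuron $j$ has received from the target. By Eq. (5.1), at every time $t$,
$$a_j(\mathbf w_{t,j}-\mathbf g_j)^\top\mathbf x_*=2I_{j*}-\kappa\sqrt{h_{r-1}}\;2^{-(r-1)/2}\sum_{|v|=r-1}I_{j\hat v} .\tag{5.13}$$

*Times $t\le T$.* Write $\lambda=\eta(t-1)\le e^{3\Lambda}$. Then
$$I_{j*}\le2\varepsilon e^{-4\Lambda}\lambda\le2\varepsilon e^{-\Lambda}\min\{\lambda,1\}.$$
At any step $t'$ with $\eta(t'-1)\le1$, we have $|\Phi|\le1$ on unit inputs, so each lever example has weight at least $\eta\varepsilon/(16m)$. Every neuron is active on at least one example of each lever. Thus $I_{j\hat v}\ge\varepsilon\min\{\lambda,1\}/(16m)$.

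Since $e^{-\Lambda}\le m^{-10}$, the right side of Eq. (5.13) is nonpositive for every $j$. Monotonicity of $\sigma$ gives $\Phi(\mathbf W_t;\mathbf x_*)\le\Phi(\mathbf W_1;\mathbf x_*)=0$.

*Times $t\ge T$.* Let $a_j=1$. By item 6 of Lemma 9, neuron $j$ is outer for at least half of the levers of depth $r-1$. For these levers, Lemmas 10, 11 and 13 give
$$I_{j\hat v}=P_{\hat v}+s_{j\hat v}\Delta_{\hat v}\ge h_{r-1}\qquad\text{at time }T .$$
The subtracted term in Eq. (5.13) is therefore at least a constant multiple of
$$2^{r/2}h_r^{3/2}=h_r^{7/4}h_0^{-1/4}\ge4^{-7/4}m^{3/200}.$$
Since $|\mathbf g_j^\top\mathbf x_*|\le L$ and $I_{j*}\le\varepsilon$, it follows that $\mathbf w_{T,j}^\top\mathbf x_*<0$.

While the neuron is inactive on the target, $I_{j*}$ is constant and each $I_{j\hat v}$ is nondecreasing. By Eq. (5.13), it stays inactive forever. Only neurons with $a_j=-1$ can then contribute to the output, so $\Phi(\mathbf W_t;\mathbf x_*)\le0$ for all $t\ge T$. ■

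### 5.4 Proofs on the Width Thresholds

Let $\mathbf V=(a_j\mathbf v^*/\sqrt m)_j$, which is a unit vector. Write $\nabla\Phi(\mathbf W;\mathbf x)=(a_j\mathbb I_{[\mathbf w_j^\top\mathbf x\ge0]}\mathbf x/\sqrt m)_j$.

**Proof of Proposition 4** We follow Ji and Telgarsky (2020). Put
$$R=\gamma^2/128,\qquad\alpha=16R^2\sqrt m/\gamma,\qquad\overline{\mathbf W}=\mathbf W_1+\alpha\mathbf V .$$
By Hoeffding's inequality, with probability at least $1-\delta$, every training input $\mathbf x$ has at least $3m/8$ initially active neurons and at most $2Rm$ neurons with $|\mathbf g_j^\top\mathbf x|\le R$.

Suppose that at time $t$ every neuron is within distance $R$ of its initial position. For each training example,
$$y\langle\nabla\Phi(\mathbf W_t;\mathbf x),\mathbf V\rangle\ge\gamma/4,\qquad|\langle\nabla\Phi(\mathbf W_t;\mathbf x),\mathbf W_1\rangle|\le2R^2\sqrt m .$$
Hence $y\langle\nabla\Phi(\mathbf W_t;\mathbf x),\overline{\mathbf W}\rangle\ge2R^2\sqrt m\ge\log(16n)$. Convexity of $\ell$, homogeneity of $\Phi$ and the inequality $\theta^2\le\ell/2$ give
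$$\|\mathbf W_{t+1}-\overline{\mathbf W}\|_2^2\le\|\mathbf W_t-\overline{\mathbf W}\|_2^2-\eta\Big(2-\frac\eta2\Big)F_S(\mathbf W_t)+\frac\eta{8n}.$$
If $\mathbf W_t$ does not fit $S$, then $F_S(\mathbf W_t)\ge(\log2)/n$, and the squared distance drops by at least $\eta/(8n)$.

Suppose this has happened at steps $1,\dots,t$. Let $\Sigma$ be $\eta$ times the sum, over these steps, of the sample mean of $\theta(y\Phi)$. Then
$$\gamma\Sigma/4\le\langle\mathbf W_{t+1}-\mathbf W_1,\mathbf V\rangle\le2\alpha .$$
Each neuron has moved by at most $\Sigma/\sqrt m\le128R^2/\gamma^2=R$, so the argument continues at time $t+1$. The squared distance cannot drop by a fixed amount forever. Hence some iterate fits $S$. ■

**Proof of Corollary 5** Part (a) is Proposition 4 with $\delta=1/n$.

For (b), apply Theorem 2 with $\Lambda=\min\{(\log n)/16,\ m^{1/10}\}$. Since $m\le c\gamma^{-10}$, the conditions $n\ge\gamma^{-C}$ and $m\ge C$ ensure $\Lambda\ge C_0\log m$ when $C$ is large. Moreover,
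$$\frac{\Lambda^2}m\ge\gamma^8\min\Big\{\frac1{256c},\ c^{-4/5}\Big\},$$
so the margin is at least $\gamma$ when $c$ is small. Finally, $n\ge e^{5\Lambda}$, and the target has probability at least $n^{-1/4}$ and loss at least $\log2$ at every iterate. ■

**Proof of Proposition 7** We compare the decrease of $\log F_S$ with the path length, as is standard in margin analyses (Lyu and Li, 2020; Telgarsky, 2022). For a locally Lipschitz function definable in an o-minimal structure, the derivative along a subgradient flow equals $-\|\dot{\mathbf W}\|_2^2$ almost everywhere (Davis et al., 2020). This applies to $F_S$.

With probability at least $1-\delta$, each training input has at least $m/4$ neurons with $\mathbf g_j^\top\mathbf x\ge1/2$. While $\|\mathbf W-\mathbf W_1\|_2\le\sqrt m/6$, at least $m/8$ of them remain strictly active. Every neuron contributes nonnegatively to $\langle\dot{\mathbf W},\mathbf V\rangle$, so $\|\dot{\mathbf W}\|_2\ge\gamma F_S/8$. Hence
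$$\frac{d}{dt}\log F_S\le-\frac\gamma8\|\dot{\mathbf W}\|_2,\qquad\frac d{dt}F_S\le-\frac{\gamma^2}{64}F_S^2 .$$
Initially $F_S=1$. By the first inequality, as long as $F_S\ge1/n$, the path has length at most $8\gamma^{-1}\log n<\sqrt m/6$. By the second, $F_S$ falls below $1/n$ in finite time, and then $S$ is fitted. ■

## 6 Conclusions

For gradient descent on the logistic loss, the worst-case width needed to fit linearly separable data is $\Theta(\gamma^{-8}\log^2n)$ in the range of sample sizes covered by Corollary 5. The width in the existing NTK analyses is therefore required already for halfspaces. The obstruction begins with a small fraction of the neurons changing their activations, and rare examples amplify that change until one example is lost permanently.

The lower bound is a worst-case statement. The distribution depends on the width, the constants are large, and the lost example has polynomially small probability in $n$. The construction also uses nearly antipodal inputs, no biases and a fixed output layer. Our proof does not determine the exponent when any of these three features is removed.
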